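# Minimax Membership Error for Two-way Grouped Quantile Autoregression on a Given Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of misclassified nodes in the two-way grouped network quantile (TGNQ) autoregression depends on the network and on the series length $T$. We assume known group numbers, conditionally independent responses with regular densities, and row groups that differ in their autoregressive coefficients. With known coefficients, the minimax error on every directed network lies between $c\Psi(CT)$ and $C\Psi(cT)$. Here $\Psi$ is an explicit variational formula that sets an entropy against a log-determinant of the weighting matrix, and the constants do not depend on the network. With unknown coefficients and balanced groups, the global minimizer of the check loss attains the same bound up to an additive $O(\log N)$, where $N$ is the number of nodes. Beyond an explicit series length it recovers all memberships with polynomially small failure probability, so it has the oracle property without refinement. Under a slightly stronger form of balance, this length has the smallest possible order. No degree, stationarity or mixing condition is needed. Two networks with identical degrees and identical nodal signal strengths can require $T\asymp\log N$ and $T\asymp N^{1/3}/\log N$, respectively.

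*Keywords:* Exact recovery, Log-determinant, Minimax risk, Network quantile autoregression, Two-way group structure.

## 1 Introduction

Network autoregression describes many interacting time series through an observed graph (Zhu et al., 2017). Its quantile version (Zhu et al., 2019) lets the interactions vary across the response distribution. Since nodes rarely behave alike, a common compromise between pooling and node-specific fitting is to let latent groups share coefficients. See Bonhomme and Manresa (2015) and Ke et al. (2015) for regression and panel models, and Zhu et al. (2025) and Ren et al. (2026) for networks.

Liu et al. (2024) introduced the TGNQ model. Each node has a row membership, which describes its susceptibility, and a column membership, which describes its influence. Column memberships are unusual because they are visible only in the responses of followers, where they are mixed with the memberships of other nodes. Liu et al. bound the misclassified fractions by terms of order $\bar n\log N/T$, divided by separation and signal-strength parameters, where $\bar n$ is the average out-degree. They require $T$ to be much larger than the maximum out-degree. They obtain exact recovery after a refinement step that enumerates the memberships of second-order neighbors, and they leave inference with the unrefined estimator as an open problem.

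This leads to a basic question. For the network at hand, how long must it be observed before the influence groups can be found? Among recent related results, Andreou et al. (2027) give exponential bounds on the misgrouping probability of a fusion estimator in the Gaussian one-way model on sparse networks. Chevallier and Ost (2024) obtain a nearly optimal series length for classifying excitatory and inhibitory nodes on an unobserved dense Erdős–Rényi graph. We know of no result that gives matching upper and lower bounds for a general given network.

We answer the question, up to constants, with the function

$$
\Psi(z)=Ne^{-z}+\max_{0\le u_j\le1}\Big\{\sum_j u_j\log\frac e{u_j}-z\log\det\big(\mathbf I+\delta^2\mathbf W\,\mathrm{diag}(\mathbf u)\mathbf W^\top\big)\Big\}.
$$

Here $\mathbf W$ is the weighting matrix, $\delta$ is the gap between column groups, and $j$ ranges over nodes that have followers. With known coefficients, $\Psi$ gives the minimax number of errors on every network (Theorem 1). With unknown coefficients and balanced groups, the unrefined estimator of Liu et al. attains this bound up to $O(\log N)$ further errors (Theorem 2). It equals an oracle estimator with high probability once $T$ exceeds a constant multiple of the root of $\Psi(z)=1/N$. On networks that admit stably balanced groups, matching lower bounds hold (Theorems 3 and 4).

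Our assumptions and those of Liu et al. are not nested. We drop their degree, stationarity and mixing conditions. In return we require conditional independence across nodes, exponential error tails, bounded nonrandom covariates, known group numbers, and row separation through the autoregressive coefficient. Like theirs, our theory concerns a global minimizer, and we do not show that it can be computed in polynomial time.

The main step in the upper bound is a counting inequality for log-determinants (Lemma 5). Its proof combines the fingerprint idea of the container method (Balogh et al., 2015; Saxton and Thomason, 2015) with the determinant potential used for linear bandits (Abbasi-Yadkori et al., 2011). In the lower bound, the regressors depend on the unknown memberships, so the model acts as a multiple access channel with feedback. We handle this by averaging over subsets of revealed memberships, an idea that goes back to Thomas (1987); see also Pombra and Cover (1994).

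Section 2 defines the model, the estimator and $\Psi$. Section 3 gives the error bounds, Section 4 treats exact recovery and inference, and Section 5 works out examples. Section 6 concludes. All proofs are in the supplementary material.

## 2 Homogeneity Pursuit on a Given Network

### 2.1 Model and Notation

Let $a_{ij}=1$ if node $i$ follows node $j$ and $a_{ij}=0$ otherwise, with $a_{ii}=0$. We assume that there is at least one edge. Put $n_i=\sum_ja_{ij}$ and $w_{ij}=a_{ij}/n_i$, with $w_{ij}=0$ if $n_i=0$. We observe $\mathbf y_t=(Y_{1t},\dots,Y_{Nt})^\top$ for $0\le t\le T$, where $T\ge2$, and write $\mathcal F_t=\sigma(\mathbf y_s:s\le t)$. The covariates $\mathbf x_{it}\in\mathbb R^p$ are nonrandom and contain an intercept. At levels $\tau_1,\dots,\tau_K\in(0,1)$, the TGNQ model specifies the conditional quantiles

$$
Q_{it}(\tau_k\mid\mathcal F_{t-1})=\sum_j\theta_{g_ih_j}(\tau_k)w_{ij}Y_{j(t-1)}+\nu_{g_i}(\tau_k)Y_{i(t-1)}+\mathbf x_{it}^\top\boldsymbol\gamma_{g_i}(\tau_k).\tag{2.1}
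$$

The row memberships $g_i\in[G]$ and column memberships $h_j\in[H]$ are unknown, and $G,H\ge2$ are known. The vector $\boldsymbol\psi$ collects the $d_0=KG(H+p+1)$ coefficients. Let $\mathbf B(\tau_k)$ be the coefficient matrix of $\mathbf y_{t-1}$ in (2.1). A superscript $0$ marks true values, and $\varepsilon_{it}(\tau_k)=Y_{it}-Q^0_{it}(\tau_k\mid\mathcal F_{t-1})$.

Liu et al. call $q_j=\sum_iw_{ij}^2$ the signal strength of node $j$. The membership $h_j$ enters the model only if $q_j>0$. We call such nodes *senders*, denote their set by $\mathcal S$, and put $m=|\mathcal S|$. Write $\mathbb G=(g_i:i\in[N])$ and $\mathbb H=(h_j:j\in\mathcal S)$.

For an estimate of $(\mathbb G,\mathbb H)$, let $\mathrm{Err}_0$ be the total number of wrong entries. Let $\mathrm{Err}$ be the minimum of this number over permutations of the row labels and of the column labels.

### 2.2 Model Estimation

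With $\rho_\tau(x)=x\{\tau-I(x<0)\}$ and $Q_{it}$ given by (2.1), define

$$
\mathcal L(\boldsymbol\psi,\mathbb G,\mathbb H)=\sum_{k=1}^K\sum_{i=1}^N\sum_{t=1}^T\rho_{\tau_k}\{Y_{it}-Q_{it}(\tau_k\mid\mathcal F_{t-1})\}.
$$

Let $(\widehat{\boldsymbol\psi},\widehat{\mathbb G},\widehat{\mathbb H})$ be any measurable global minimizer with $\boldsymbol\psi\in\Omega=[-M,M]^{d_0}$, where $M$ is a constant. This is the estimator of Liu et al. before refinement.

### 2.3 A Log-determinant Functional of the Network

Fix $\delta\in[1/N,1/(4H)]$, which may depend on $N$, and let $\mathbf v_j$ be the columns of $\mathbf V=\delta\mathbf W$. For any matrix $\mathbf D$, put $\mathrm{ld}(\mathbf D)=\log\det(\mathbf I+\mathbf D\mathbf D^\top)$, and let $\mathbf D_{R,S}$ be the submatrix with rows $R$ and columns $S$. For $\mathbf u\in[0,\infty)^{\mathcal S}$, define

$$
F(\mathbf u)=\log\det\Big(\mathbf I+\sum_ju_j\mathbf v_j\mathbf v_j^\top\Big),\qquad
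\lambda_j(\mathbf u)=\frac{\partial F}{\partial u_j}=\mathbf v_j^\top\Big(\mathbf I+\sum_lu_l\mathbf v_l\mathbf v_l^\top\Big)^{-1}\mathbf v_j .
$$

For $S\subseteq\mathcal S$, write $F(S)=F(\mathbf 1_S)$. For $z>0$, set

$$
\Phi(z)=\max_{\mathbf u\in[0,1]^{\mathcal S}}\Big\{\sum_ju_j\log(e/u_j)-zF(\mathbf u)\Big\},\qquad\Psi(z)=Ne^{-z}+\Phi(z).\tag{2.2}
$$

One may read $u_j$ as the probability that $h_j$ is still wrong. The sum in (2.2) then measures the remaining uncertainty, and $F(\mathbf u)$ measures how much of it one time period can remove. The term $Ne^{-z}$ accounts for the row memberships.

**Proposition 1.** *The following hold on every network.*

*(a) With $r_j=\sum_iw_{ij}$,*

$$
\sum_{j\in\mathcal S}e^{-z\delta^2q_j}\le\Phi(z)\le\sum_{j\in\mathcal S}\exp\Big\{-\frac{z\delta^2q_j}{2(1+\delta^2r_j)}\Big\}.
$$

*(b) Started from $\mathbf u=\mathbf 1$, the simultaneous iteration $u_j\leftarrow\exp\{-z\lambda_j(\mathbf u)\}$ decreases to a limit $\bar{\mathbf u}$. With $L=1+\log(1+\|\mathbf V\|_{\rm op}^2)$, we have $\Phi(z)\le\|\bar{\mathbf u}\|_1\le\Phi(z/L)$.*

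*(c) If $\Psi(z)\le1$, then $\Psi(2az)\le\Psi(z)^a$ for every $a\ge1$.*

By (a), the signal strengths $q_j$ describe $\Phi$ when the column sums are bounded. Section 5 shows that they can fail to do so when the network has hubs. Part (b) evaluates $\Phi$ up to a logarithmic factor in its argument, using the network alone.

## 3 Theoretical Properties

### 3.1 Technical Conditions

**Assumption 1 (Conditional Distribution).** For $1\le t\le T$, the variables $Y_{1t},\dots,Y_{Nt}$ are independent given $\mathcal F_{t-1}$. The conditional density of each $\varepsilon_{it}(\tau_k)$ is at most $M$ everywhere and at least $1/M$ on $[-1/M,1/M]$. Moreover, $E[\exp\{|\varepsilon_{it}(\tau_k)|/M\}\mid\mathcal F_{t-1}]\le M$.

**Assumption 2 (Parameter Space and Moments).** We have $\boldsymbol\psi^0\in\Omega$, $\|\mathbf x_{it}\|\le M$ and $E|Y_{it}|^{d_0}\le M^{d_0}$ for all $i,t$.

**Assumption 3 (Group Differences).** For $g\ne g'$, $\max_k|\nu_g^0(\tau_k)-\nu_{g'}^0(\tau_k)|\ge1/M$. For every $g$ and $h\ne h'$, $\max_k|\theta_{gh}^0(\tau_k)-\theta_{gh'}^0(\tau_k)|\ge\delta$.

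The remaining two conditions are used only when the coefficients are unknown. Consider a membership pair with row groups $\mathcal R_g$ and column groups $\mathcal C_h\subseteq\mathcal S$. We call it *$\kappa$-balanced* if $|\mathcal R_g|\ge\kappa N$, $|\mathcal C_h|\ge\kappa m$ and

$$
\min_{A\subseteq\mathcal C_h}\big\{\mathrm{ld}(\mathbf V_{\mathcal R_g,A})+\mathrm{ld}(\mathbf V_{\mathcal R_{g'},\mathcal C_h\setminus A})\big\}\ge\kappa\,\mathrm{ld}(\mathbf V)\tag{3.1}
$$

for all $h$ and all $g,g'$, including $g=g'$.

**Assumption 4 (Group Ratios).** The true memberships are $\kappa$-balanced for a constant $\kappa>0$.

**Assumption 5 (Stable Balance).** We have $m\ge4/\kappa$. Some membership pair is $2\kappa$-balanced and remains so after a change of any one entry.

Condition (3.1) asks that any two row groups follow enough common members of each column group. Some such overlap is needed for identification. Suppose that $G=2$ and that the two row groups follow disjoint sets of senders. Permuting the column labels on the second set, together with the coefficients $\theta_{2h}$, then leaves the law of the data unchanged. Assumption 5 is used only for lower bounds. It ensures that Assumption 4 leaves room to perturb the memberships.

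Assumptions 1–3 weaken as $M$ grows. We take $M$ large enough that they cover, for all memberships, the Gaussian model

$$
\mathbf y_0=\mathbf 0,\qquad Y_{it}=\sum_j\delta h_jw_{ij}Y_{j(t-1)}+\frac{g_i}{4G}Y_{i(t-1)}+e_{it},\qquad e_{it}\overset{\rm iid}\sim N(0,1).\tag{3.2}
$$

This is possible because the absolute row sums of its transition matrix are at most $1/2$, which gives $EY_{it}^2\le4$.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $G,H,p,M,\kappa$ and the quantile levels. In particular, they do not depend on $N,T,\delta$ or the network.

### 3.2 Membership Error When the Coefficients Are Known

**Theorem 1.** *On every network,*

$$
c\,\Psi(CT)\le\inf\,\sup\,E(\mathrm{Err}_0)\le C\,\Psi(cT).
$$

*The supremum is over all models satisfying Assumptions 1–3, and the infimum is over all estimators, which may use $\boldsymbol\psi^0$. Any minimizer of $\mathcal L(\boldsymbol\psi^0,\cdot,\cdot)$ satisfies the upper bound.*

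The proof is in Sections B and C of the supplementary material. The theorem covers every $T\ge2$, from the regime in which a fixed fraction of the memberships is wrong to that of exponentially rare errors. Nodes with very weak signals need not be excluded, since $\Psi$ counts them.

### 3.3 Membership Error When the Coefficients Are Unknown

**Theorem 2.** *Under Assumptions 1–4, the estimator $(\widehat{\mathbb G},\widehat{\mathbb H})$ satisfies*

$$
E(\mathrm{Err})\le C\{\Psi(cT)+\log N\},\qquad P(\mathrm{Err}>0)\le N^C\,\Psi(cT).
$$

Let $\mathcal P$ be the class of models on the given network that satisfy Assumptions 1–4. Restricting attention to $\mathcal P$ and allowing label permutations do not lower the minimax error.

**Theorem 3.** *Under Assumption 5, every estimator satisfies*

$$
\sup_{\mathcal P}P\{\mathrm{Err}>c\Psi(CT)\}\ge c\min\{1,\Psi(CT)\},\qquad\sup_{\mathcal P}E(\mathrm{Err})\ge c\,\Psi(CT).
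$$

*Both bounds hold already over the Gaussian models (3.2) in $\mathcal P$.*

Theorems 2 and 3 are proved in Sections B and C. To see what they give together, suppose that Assumption 5 holds and that some method guarantees at most $s$ expected errors from $T$ periods. Then the check loss minimizer guarantees at most $C(s+\log N)$ expected errors from $CT$ periods on the same network.

## 4 Model Inference without Membership Refinement

The function $\Psi$ is continuous and strictly decreasing. Define $T^*$ by

$$
\Psi(T^*)=1/N.
$$

An *oracle estimator* is a minimizer of $\mathcal L(\cdot,\mathbb G^0,\mathbb H^0)$ over $\Omega$.

**Theorem 4.** *For every $a>0$ there is a constant $C_a$ with the following properties.*

*(a) Suppose that Assumptions 1–4 hold and $T\ge C_aT^*$. With probability at least $1-N^{-a}$, after relabeling, $(\widehat{\mathbb G},\widehat{\mathbb H})=(\mathbb G^0,\mathbb H^0)$ and $\widehat{\boldsymbol\psi}$ is an oracle estimator.*

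*(b) Suppose that Assumption 5 holds, $N\ge C_a$ and $T\le T^*/C_a$. Then every estimator has $P(\mathrm{Err}>0)>N^{-a}$ under some model in $\mathcal P$.*

The proof is in Section D. Under the conditions of (a), as $N\to\infty$, any limit law for oracle estimators also holds for $\widehat{\boldsymbol\psi}$. The same is true of the asymptotic coverage of oracle confidence intervals. Thus, under Assumptions 1–4, inference needs no refinement step.

For comparison with degree conditions, let $n_{\max}=\max_in_i$. Proposition 1(a) and the inequality $r_j\le n_{\max}q_j$ give

$$
T^*\le6\Big\{n_{\max}+\big(\delta^2\min_{j\in\mathcal S}q_j\big)^{-1}\Big\}\log N.
$$

The next section shows that this bound can be too large by a power of $N$.

## 5 Examples

The calculations are in Section E, where we also verify Assumption 5 for large $N$ in both examples.

### 5.1 Regular Networks

Suppose that all in-degrees and out-degrees equal $d\ge2$. Then

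$$
Ne^{-z\delta^2/d}\le\Phi(z)\le Ne^{-z\delta^2/(4d)},\qquad T^*\asymp\delta^{-2}d\log N.
$$

The minimax error in Theorem 1 therefore decays exponentially in $T\delta^2/d$, at every network density.

### 5.2 Equal Degrees and Different Thresholds

Fix $\delta$ and let $d$ be a large prime. The senders are the $d^2$ points of the affine plane over the field with $d$ elements, and they follow no one. Each of $d^2(d+1)$ further nodes follows the $d$ points of one line. Thus $N\asymp d^3$.

- In Network I, each of the $d(d+1)$ lines is followed by $d$ nodes.
- In Network II, each of the $d$ vertical lines is followed by $d(d+1)$ nodes.

The networks have the same in-degrees and out-degrees, and $q_j=1+1/d$ for every sender in both. Nevertheless,

$$
T^*\asymp\log N\ \text{ in Network I},\qquad T^*\asymp N^{1/3}/\log N\ \text{ in Network II}.
$$

In Network I, $O(\log N)$ periods suffice to recover all memberships, although each follower has about $N^{1/3}$ regressors. In Network II, the senders on a vertical line share one audience. Every method then misclassifies a fixed fraction of the senders, in worst-case expectation, as long as $T\le cN^{1/3}/\log N$. Hence no function of the degrees and signal strengths can give the correct order of the threshold.

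## 6 Conclusion

Under the stated conditions, a single functional of the weighting matrix governs membership estimation in the TGNQ model, and the unrefined check loss minimizer adapts to it. Three questions remain open. We do not know whether the additive $\log N$ in Theorem 2 can be removed. We have not treated cross-sectionally dependent errors or unknown group numbers. Finally, we do not know whether a polynomial-time method can succeed at $T\asymp T^*$ on all the networks covered here.

# Supplementary Material

## A Properties of the Functional

Appending a column $\mathbf d$ to $\mathbf D$ increases $\mathrm{ld}(\mathbf D)$ by $\log\{1+\mathbf d^\top(\mathbf I+\mathbf D\mathbf D^\top)^{-1}\mathbf d\}$. This identity and the concavity of $\log\det$ give the following standard facts. Facts (F1) and (F2) apply to rows as well as columns.

**(F1)** We have $\mathrm{ld}(\mathbf D)=\mathrm{ld}(\mathbf D^\top)\le\|\mathbf D\|_F^2$. The function $J\mapsto\mathrm{ld}(\mathbf D_{\cdot,J})$ is nondecreasing and submodular, hence subadditive.

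**(F2)** Let $\mu_j$ be the increase in $\mathrm{ld}$ when column $\mathbf d_j$ is appended to the preceding columns. Then $0\le\mu_j\le\|\mathbf d_j\|^2$, $\sum_j\mu_j=\mathrm{ld}(\mathbf D)$, and $\mathrm{ld}(\mathbf D_{\cdot,J})\ge\sum_{j\in J}\mu_j$ for every $J$.

**(F3)** If $0<x\le1$ and either $\mathbf D_1\mathbf D_1^\top\succeq x\mathbf D\mathbf D^\top$ or $\mathbf D_1^\top\mathbf D_1\succeq x\mathbf D^\top\mathbf D$, then $\mathrm{ld}(\mathbf D_1)\ge x\,\mathrm{ld}(\mathbf D)$.

**(F4)** The function $F$ is concave and nondecreasing. Each $\lambda_j$ is positive and nonincreasing, and $u_j\lambda_j(\mathbf u)<1$. If $x_l$ are the eigenvalues of $\sum_ju_j\mathbf v_j\mathbf v_j^\top$, then

$$
\sum_ju_j\lambda_j(\mathbf u)=\sum_l\frac{x_l}{1+x_l}\le\sum_l\log(1+x_l)=F(\mathbf u).
$$

**Lemma 1.** *A maximizer $\mathbf u^*$ in (2.2) satisfies $u_j^*=\exp\{-z\lambda_j(\mathbf u^*)\}$ and $\Phi(z)\le\|\mathbf u^*\|_1$. For every $\mathbf u\ge\mathbf 0$,*

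$$
zF(\mathbf u)\le\|\mathbf u^*\|_1+\sum_ju_j\log(1/u_j^*).
$$

*Proof.* The $j$th partial derivative of the objective is $\log(1/u_j)-z\lambda_j(\mathbf u)$. It is $+\infty$ at $u_j=0$ and negative at $u_j=1$, so it vanishes at $\mathbf u^*$. Put $\Delta=z\{F(\mathbf u^*)-\sum_ju_j^*\lambda_j(\mathbf u^*)\}$, which is nonnegative by (F4). Then $0\le\Phi(z)=\|\mathbf u^*\|_1-\Delta$. By concavity, $zF(\mathbf u)\le\Delta+z\sum_ju_j\lambda_j(\mathbf u^*)$. The last claim follows because $\Delta\le\|\mathbf u^*\|_1$. ∎

*Proof of Proposition 1.* We use the identity $\max_{0\le x\le1}\{x\log(e/x)-xy\}=e^{-y}$ for $y\ge0$.

(a) The lower bound follows from $F(\mathbf u)\le\delta^2\sum_ju_jq_j$. Jensen's inequality gives $\mathbf W^\top\mathbf W\preceq\mathrm{diag}(r_j)$. Dividing each $\mathbf v_j$ by $(1+\delta^2r_j)^{1/2}$ therefore gives a matrix of operator norm at most one, and it does not increase $F$. Since $\log(1+x)\ge x/2$ on $[0,1]$, we get $F(\mathbf u)\ge\frac12\sum_ju_j\delta^2q_j/(1+\delta^2r_j)$ on $[0,1]^{\mathcal S}$. This gives the upper bound.

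(b) The iteration map is continuous and preserves the coordinatewise order. The iterates thus decrease to its largest fixed point $\bar{\mathbf u}$, and Lemma 1 gives $\Phi(z)\le\|\bar{\mathbf u}\|_1$. The inequality $\log(1+x)\le\{1+\log(1+x)\}x/(1+x)$ and (F4) give $F(\bar{\mathbf u})\le L\sum_j\bar u_j\lambda_j(\bar{\mathbf u})$. Hence $\sum_j\bar u_j\log(e/\bar u_j)-(z/L)F(\bar{\mathbf u})\ge\|\bar{\mathbf u}\|_1$.

(c) The hypothesis implies $z\ge\log N\ge1$. Consider the objective in (2.2) at argument $2az$. If $zF(\mathbf u)\ge1$, it is at most $\Phi(z)-zF(\mathbf u)\le0$. Otherwise $F(\mathbf u)<1$, so $\delta^2\sum_ju_jq_j\le e^{F(\mathbf u)}-1\le2F(\mathbf u)$. The objective is then at most $\sum_je^{-az\delta^2q_j}\le\Phi(z)^a$, by (a). Therefore $\Psi(2az)\le(Ne^{-z})^a+\Phi(z)^a\le\Psi(z)^a$. ∎

## B Proofs of the Upper Bounds

### B.1 An Exponential Inequality

We begin with a small-ball inequality. Rudelson and Vershynin (2015) give related bounds for linear images of independent variables.

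**Lemma 2.** *Let $\mathbf X$ have independent coordinates, each with a density that is at most $M$ everywhere and at least $1/M$ on some interval of length $2/M$. Let the rows of $\mathbf D$ have squared norm at most $8M^2$, and let $0<c_1\le1/2$. For every vector $\mathbf b$,*

$$
E\prod_i\big[1-c_1\min\{(\mathbf b+\mathbf D\mathbf X)_i^2,1\}\big]\le e^{-c\,\mathrm{ld}(\mathbf D)},
$$

*where $c$ depends only on $c_1$ and $M$.*

*Proof.* If a random set $J$ contains each index independently with probability $\alpha$, then

$$
\prod_j\{1-\alpha\min(x_j^2,1)\}\le\prod_j(1-\alpha+\alpha e^{-x_j^2/2})=E_J\exp\Big(-\frac12\sum_{j\in J}x_j^2\Big).\tag{B.1}
$$

We first show that, for any matrix $\mathbf D$,

$$
\Gamma:=E\exp(-\|\mathbf b+\mathbf D\mathbf X\|^2/2)\le e^{-c\,\mathrm{ld}(\mathbf D)}.\tag{B.2}
$$

Take the column increments $\mu_j$ of (F2), and put $A=\{j:\mu_j>2\log(1+7M^2)\}$.

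The law of $X_j$ has a uniform component of mass $2/M^2$ and width $2/M$. Its characteristic function therefore satisfies $|\varphi_j(x)|\le1-\alpha\min(x^2,1)$ for some $\alpha=\alpha(M)\in(0,1)$. Let $\boldsymbol\xi$ be a standard Gaussian vector. By the Fourier representation of $e^{-\|\cdot\|^2/2}$, (B.1) and (F2),

$$
\Gamma\le E\prod_j|\varphi_j(\mathbf d_j^\top\boldsymbol\xi)|\le E_Je^{-\mathrm{ld}(\mathbf D_{\cdot,J})/2}\le\prod_j(1-\alpha+\alpha e^{-\mu_j/2})\le\exp\Big(-c\sum_{j\notin A}\mu_j\Big).
$$

Next fix $J\subseteq A$, condition on the coordinates outside $J$, and bound the joint density of the others by $M^{|J|}$. A Gaussian integral gives $\Gamma^2\det(\mathbf D_{\cdot,J}^\top\mathbf D_{\cdot,J})\le(7M^2)^{|J|}$; this is trivial if the determinant is zero. Summing over $J\subseteq A$ gives $\Gamma^2e^{\mathrm{ld}(\mathbf D_{\cdot,A})}\le(1+7M^2)^{|A|}$. By (F2) and the definition of $A$, $\Gamma\le\exp(-\sum_{j\in A}\mu_j/4)$. One of the two sums of $\mu_j$ is at least $\mathrm{ld}(\mathbf D)/2$, which proves (B.2).

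Now apply (B.1) to the rows with $\alpha=c_1$, and apply (B.2) to $\mathbf D_{J,\cdot}$. Let $\mu_i'\le8M^2$ be the row increments of (F2). The expectation in the lemma is at most

$$
E_Je^{-c\,\mathrm{ld}(\mathbf D_{J,\cdot})}\le\prod_i(1-c_1+c_1e^{-c\mu_i'})\le\exp\Big(-c'\sum_i\mu_i'\Big)=e^{-c'\mathrm{ld}(\mathbf D)}.\qquad∎
$$

For a candidate $(\boldsymbol\psi,\mathbb G,\mathbb H)$ with $\boldsymbol\psi\in\Omega$, define

$$
\mathbf D_k=\mathbf B(\tau_k)-\mathbf B^0(\tau_k),\qquad\mathcal J=\sum_k\mathrm{ld}(\mathbf D_k),\qquad\mathcal E=\mathcal L(\boldsymbol\psi,\mathbb G,\mathbb H)-\mathcal L(\boldsymbol\psi^0,\mathbb G^0,\mathbb H^0).
$$

Every row of $\mathbf D_k$ has squared norm at most $8M^2$.

**Lemma 3.** *Under Assumptions 1 and 2, there is a constant $c_0>0$ such that $Ee^{-c_0\mathcal E}\le e^{-cT\mathcal J}$ for every candidate.*

*Proof.* Fix $k$ and write $\tau=\tau_k$. Let $\varepsilon$ have one of the conditional laws in Assumption 1, and put $\xi=\rho_\tau(\varepsilon-\Delta)-\rho_\tau(\varepsilon)$ for $\Delta\in\mathbb R$. With $\bar\tau=\min(\tau,1-\tau)$,

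$$
|\xi|\le|\Delta|,\qquad\xi\ge\bar\tau|\Delta|-2|\varepsilon|,\qquad E\xi=\int_0^\Delta\{P(\varepsilon\le x)-\tau\}\,dx\ge\frac{\min(\Delta^2,M^{-2})}{2M}.
$$

Put $\Delta_0=(1+2M\log M)/\bar\tau$, and let $\beta>0$ be a small constant. If $|\Delta|\le\Delta_0$, then $Ee^{-\beta\xi}\le1-\beta E\xi+\beta^2\Delta^2\le1-c\Delta^2$. If $|\Delta|>\Delta_0$, Jensen's inequality gives $Ee^{-\beta\xi}\le e^{-\beta\bar\tau\Delta_0}M^{2\beta M}=e^{-\beta}$. Thus $Ee^{-\beta\xi}\le1-c_1\min(\Delta^2,1)$ for all $\Delta$, with a constant $c_1\in(0,1/2]$.

The candidate quantiles at time $t$ differ from the true ones by $\mathbf b_t+\mathbf D_k\mathbf y_{t-1}$, where $\mathbf b_t$ is nonrandom. Let $\mathcal E_{kt}$ be the part of $\mathcal E$ from level $k$ and time $t$, and put

$$
P_t=\prod_i\big[1-c_1\min\{(\mathbf b_t+\mathbf D_k\mathbf y_{t-1})_i^2,1\}\big].
$$

This variable is positive and $\mathcal F_{t-1}$-measurable. Conditional independence gives $E(e^{-\beta\mathcal E_{kt}}\mid\mathcal F_{t-1})\le P_t$. For $t\ge2$, Lemma 2 gives $E(P_t\mid\mathcal F_{t-2})\le e^{-c\,\mathrm{ld}(\mathbf D_k)}$. By the Cauchy–Schwarz inequality and successive conditioning,

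$$
E\exp\Big(-\frac\beta2\sum_t\mathcal E_{kt}\Big)\le\Big(E\prod_t\frac{e^{-\beta\mathcal E_{kt}}}{P_t}\Big)^{1/2}\Big(E\prod_tP_t\Big)^{1/2}\le e^{-c(T-1)\mathrm{ld}(\mathbf D_k)/2}.
$$

Hölder's inequality over $k$ finishes the proof, with $c_0=\beta/(2K)$. ∎

### B.2 The Cost of Wrong Memberships

For a candidate, let $R=\{i:g_i\ne g_i^0\}$ and $S=\{j\in\mathcal S:h_j\ne h_j^0\}$. In this subsection $\mathcal R_g$ and $\mathcal C_h$ are the true groups.

**Lemma 4.** *Suppose that Assumptions 2 and 3 hold. If $\boldsymbol\psi=\boldsymbol\psi^0$, then*

$$
|R|+F(S)\le C\mathcal J.\tag{B.3}
$$

*If Assumption 4 also holds, every candidate satisfies (B.3) after a relabeling of its groups.*

*Proof.* Let $\mathbf E$ be a principal submatrix of $\mathbf D_k$ of order $n$ whose diagonal entries all equal $x$. Let $s_l$ be its singular values. Then

$$
n^2x^2\le\Big(\sum_ls_l\Big)^2\le\sum_l\frac{s_l^2}{1+s_l^2}\sum_l(1+s_l^2)\le\mathrm{ld}(\mathbf D_k)(1+8M^2)n.
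$$

The diagonal part $\boldsymbol\Lambda_k$ of $\mathbf D_k$ takes at most $G^2$ values, so $\|\boldsymbol\Lambda_k\|_F^2\le C\,\mathrm{ld}(\mathbf D_k)$. Put $\mathbf D_k^\circ=\mathbf D_k-\boldsymbol\Lambda_k$. Since $\mathbf D_k^\circ\mathbf D_k^{\circ\top}\preceq2\mathbf D_k\mathbf D_k^\top+2\boldsymbol\Lambda_k^2$, (F1) and (F3) give $\mathrm{ld}(\mathbf D_k^\circ)\le C\,\mathrm{ld}(\mathbf D_k)$.

*Rows.* Let $R'=\{i:\max_k|\nu_{g_i}(\tau_k)-\nu^0_{g_i^0}(\tau_k)|\ge1/(2M)\}$. The bound on $\boldsymbol\Lambda_k$ gives $|R'|\le C\mathcal J$. If $\boldsymbol\psi=\boldsymbol\psi^0$, then $R=R'$.

For a general candidate, suppose first that $R'$ contains a whole true row group. Then $\kappa N\le C\mathcal J$, and (B.3) follows from $|R|+F(S)\le2N$. Otherwise, each true $\nu_g^0$ is at maximum-norm distance less than $1/(2M)$ from some fitted $\nu_{g'}$. By Assumption 3 this correspondence is injective, hence bijective. Relabel so that it is the identity. Assumption 3 then gives $R\subseteq R'$.

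*Columns.* Define

$$
S_{gk}=\{j\in\mathcal S:|\theta_{gh_j}(\tau_k)-\theta^0_{gh_j^0}(\tau_k)|\ge\delta/2\},\qquad S_g=\bigcup_kS_{gk}.
$$

On the rows $\mathcal R_g\setminus R'$ and columns $S_{gk}$, the matrix $\mathbf D_k^\circ$ equals $\mathbf V$ with each column multiplied by a number of modulus at least $1/2$. Rows of $\mathbf V$ have norm at most one. By (F1) and (F3),

$$
\mathrm{ld}(\mathbf V_{\mathcal R_g,S_g})\le|R'|+4\sum_k\mathrm{ld}(\mathbf D_k^\circ)\le C\mathcal J.\tag{B.4}
$$

If $S\subseteq S_g$ for all $g$, then (B.3) follows, because $F(S)\le\sum_g\mathrm{ld}(\mathbf V_{\mathcal R_g,S})$. This settles the case $\boldsymbol\psi=\boldsymbol\psi^0$.

For a general candidate, suppose first that $\mathcal C_h\subseteq S_g\cup S_{g'}$ for some $g,g',h$. Then (3.1) with $A=\mathcal C_h\cap S_g$, together with (B.4), gives $F(S)\le\mathrm{ld}(\mathbf V)\le C\mathcal J$. Otherwise, the argument used for rows gives, for each $g$, a permutation $\chi_g$ with $h_j=\chi_g(h_j^0)$ for all senders $j\notin S_g$. Every $\mathcal C_h$ has a member outside $S_g\cup S_{g'}$, so $\chi_g=\chi_{g'}$. After relabeling by this common permutation, $S\subseteq S_g$ for all $g$. ∎

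### B.3 A Counting Inequality

**Lemma 5.** *Let $\Lambda\ge1$, $z>0$ and $\Lambda'=e^2\Lambda$. Then*

$$
\log\sum_{S\subseteq\mathcal S}\Lambda^{|S|}e^{-45zF(S)}\le me^{-z}+\Lambda'\,\Phi(z/\Lambda').
$$

*Proof.* We attach to each $S$ a vector $\mathbf b\in\{0,1,2,\dots\}^{\mathcal S}$ such that

$$
\|\mathbf b\|_1\le2|S|,\qquad\|\mathbf b\|_0+F(\mathbf b)+\sum_{j\in S}\lambda_j(\mathbf b)\le45F(S),\tag{B.5}
$$

where $\|\mathbf b\|_0$ counts the nonzero entries. For $S=\emptyset$, take $\mathbf b=\mathbf 0$. Otherwise put $f=F(S)>0$ and, for $j\in S$,

$$
\beta_j=\big\lceil\{\lambda_j(\mathbf 1_S)+f/|S|\}^{-1}\big\rceil.
$$

By (F4), $\beta_j\lambda_j(\mathbf 1_S)\le2$ and $\sum_{j\in S}1/\beta_j\le2f$. Also $\beta_j\le1+|S|/f$.

Start from $\mathbf b=\mathbf 0$. While some $j\in S$ has $\beta_j\lambda_j(\mathbf b)>e^3$, choose one such $j$ and add $\beta_j$ to $b_j$. No index is chosen twice, because $b_j\lambda_j(\mathbf b)<1$. Each step raises $F(\mathbf b)$ by $\log\{1+\beta_j\lambda_j(\mathbf b)\}>3$. After $n$ steps, monotonicity and concavity give

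$$
3n\le F(\mathbf b)\le F(\mathbf 1_S+\mathbf b)\le f+\sum_jb_j\lambda_j(\mathbf 1_S)\le f+2n.
$$

The procedure therefore stops after $n\le\min(f,|S|)$ steps. At that point

$$
\|\mathbf b\|_0\le f,\qquad F(\mathbf b)\le3f,\qquad\|\mathbf b\|_1\le n(1+|S|/f)\le2|S|,\qquad\sum_{j\in S}\lambda_j(\mathbf b)\le2e^3f.
$$

Since $4+2e^3<45$, (B.5) holds.

Bound the term of each $S$ by means of (B.5), and then sum over all pairs $(\mathbf b,S)$. This gives

$$
\sum_S\Lambda^{|S|}e^{-45zF(S)}\le\sum_{\mathbf b}e^{-z\|\mathbf b\|_0-\|\mathbf b\|_1}\Big[e^{-zF(\mathbf b)}\prod_{j\in\mathcal S}\{1+\Lambda'e^{-z\lambda_j(\mathbf b)}\}\Big].
$$

Put $z'=z/\Lambda'$ and $u_j=e^{-z'\lambda_j(\mathbf b)}$. The bracket is at most $\exp[\Lambda'\{\|\mathbf u\|_1-z'F(\mathbf b)\}]$. Since $F(\mathbf u)\le F(\mathbf b+\mathbf u)\le F(\mathbf b)+\sum_ju_j\lambda_j(\mathbf b)$,

$$
\|\mathbf u\|_1-z'F(\mathbf b)\le\sum_ju_j\log(e/u_j)-z'F(\mathbf u)\le\Phi(z').
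$$

Finally, $\sum_{\mathbf b}e^{-z\|\mathbf b\|_0-\|\mathbf b\|_1}=\{1+e^{-z}/(e-1)\}^m\le\exp(me^{-z})$. ∎

For any constant $c_2>0$, Lemma 5 with $\Lambda=eH$ and the bound $(1+eGe^{-c_2T})^N\le\exp(eGNe^{-c_2T})$ give

$$
\sum_{R\subseteq[N]}\sum_{S\subseteq\mathcal S}(eG)^{|R|}(eH)^{|S|}e^{-c_2T\{|R|+F(S)\}}\le e^{C\Psi(cT)}.\tag{B.6}
$$

### B.4 The Upper Bound in Theorem 1

A membership pair can be selected only if $\mathcal E\le0$. By Lemmas 3 and 4, this has probability at most $e^{-cT\{|R|+F(S)\}}$. At most $G^{|R|}H^{|S|}$ pairs have given error sets $(R,S)$. Hence (B.6) gives $Ee^{\mathrm{Err}_0}\le e^{C\Psi(cT)}$, and Jensen's inequality finishes the proof. ∎

### B.5 Proof of Theorem 2

Fix a membership pair with $\mathrm{Err}>0$. Let $\omega$ be the minimum of $|R|+F(S)$ over its relabelings. Since $\delta\ge1/N$ and $q_j\ge N^{-2}$ for senders, $\omega\ge N^{-4}/2$. By Lemmas 3 and 4, $Ee^{-c_0\mathcal E(\boldsymbol\psi)}\le e^{-cT\omega}$ for every $\boldsymbol\psi\in\Omega$.

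Put $Z=1+2MNTK(2\max_{i,t}|Y_{it}|+pM)$. The function $\mathcal E(\cdot)$ is Lipschitz in the maximum norm with constant $Z/(2M)$, and Assumption 2 gives $EZ^{d_0}\le(NT)^C$.

Let $\mathcal A$ be the event that the fixed pair is selected. On $\mathcal A$ we have $\mathcal E(\widehat{\boldsymbol\psi})\le0$. Hence $\mathcal E\le1$ on the cube $\widehat{\boldsymbol\psi}+(\Omega-\widehat{\boldsymbol\psi})/Z$, which lies in $\Omega$ and has relative volume $Z^{-d_0}$. With $d\boldsymbol\psi$ denoting the uniform distribution on $\Omega$,

$$
I(\mathcal A)\le e^{c_0}Z^{d_0}\int_\Omega e^{-c_0\mathcal E(\boldsymbol\psi)}\,d\boldsymbol\psi.
$$

Taking square roots and applying the Cauchy–Schwarz inequality gives $P(\mathcal A)\le(NT)^Ce^{-cT\omega/2}$. Since $T^Ce^{-cT\omega/4}\le(C'/\omega)^C$ and $\omega\ge N^{-4}/2$, we obtain $P(\mathcal A)\le N^Ce^{-cT\omega}$ with new constants.

Now sum over pairs, using for each pair a relabeling that attains $\omega$. For that relabeling, $\mathrm{Err}\le|R|+|S|$. Given sets $(R,S)$ arise from at most $G!\,H!\,G^{|R|}H^{|S|}$ pairs. Removing the term $R=S=\emptyset$ from (B.6) gives

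$$
Ee^{\mathrm{Err}}-1\le N^C\{e^{C\Psi(cT)}-1\}.
$$

Jensen's inequality gives the first assertion. If $\Psi(cT)\le1$, the second follows from $P(\mathrm{Err}>0)\le Ee^{\mathrm{Err}}-1$. Otherwise it is trivial. ∎

## C Proofs of the Lower Bounds

We work in model (3.2) and denote the data by $\mathbf Y$. Write $\mathrm{Ent}$ for Shannon entropy and $\eta$ for the binary entropy function.

Fix a base pair $(\mathbb G^*,\mathbb H^*)$. A *perturbation* $(U,\pi)$ acts on either the row or the column memberships. It draws a set $S\subseteq U$ containing each node of $U$ independently with probability $\pi$, and moves each label in $S$ to the next label cyclically. Put $\mu=|U|\pi$.

### C.1 A Least Favorable Perturbation

**Lemma 6.** *For every $\epsilon\in(0,1/e]$ there is a perturbation with $\pi\le\epsilon$,*

$$
\mu\ge\frac\epsilon{10}\Psi(96H^2T/\epsilon)\qquad\text{and}\qquad\mathrm{Ent}(S\mid\mathbf Y)\ge|U|\eta(\pi)/4.
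$$

*Proof.* Put $z=96H^2T/\epsilon$. We construct one perturbation of each kind.

*Columns.* Under any column perturbation,

$$
\mathbf y_t=\mathbf B^*\mathbf y_{t-1}+\sum_{j\in U}X_{jt}\mathbf v_j+\mathbf e_t,\qquad X_{jt}=(h_j-h_j^*)Y_{j(t-1)},
$$

where $\mathbf B^*$ is the transition matrix of the base pair. Since $E(Y_{j(t-1)}^2\mid S)\le4$, we have $EX_{jt}^2\le4H^2\pi$.

Fix $J\subseteq U$. Put $\sigma_j=1$ for $j\in J$ and $\sigma_j=-1$ otherwise. Given $\mathcal F_{t-1}$ and $S\setminus J$, the variables $X_{jt}$ with $j\notin J$ are known. So $\mathbf y_t$ differs by a known vector from $\mathbf e_t+\sum_j\sigma_jX_{jt}\mathbf v_j$. Conditioning reduces differential entropy, and the Gaussian law maximizes it for given second moments. By the chain rule, the conditional mutual information therefore satisfies

$$
I(S\cap J;\mathbf Y\mid S\setminus J)\le\frac12\sum_t\log\det\Big\{\mathbf I+\sum_{j,l\in U}\sigma_j\sigma_lE(X_{jt}X_{lt})\mathbf v_j\mathbf v_l^\top\Big\}.
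$$

Average over a uniformly chosen $J$, and use concavity to move the average inside $\log\det$. The terms with $j\ne l$ vanish, so the average is at most $(T/2)F(4H^2\pi\mathbf 1_U)\le2H^2TF(\pi\mathbf 1_U)$. For every $J$,

$$
\mathrm{Ent}(S\mid\mathbf Y)\ge\mathrm{Ent}(S\cap J\mid\mathbf Y,S\setminus J)=|J|\eta(\pi)-I(S\cap J;\mathbf Y\mid S\setminus J).
$$

Consequently,

$$
\mathrm{Ent}(S\mid\mathbf Y)\ge|U|\eta(\pi)/2-2H^2TF(\pi\mathbf 1_U).\tag{C.1}
$$

Take $\mathbf u^*$ from Lemma 1, and put $s=\|\mathbf u^*\|_1\ge\Phi(z)$. For integers $l\ge1$, let $U_l=\{j:u_j^*>e^{-l}\}$. Then $s\le\sum_le^{1-l}|U_l|$. Since $\sum_{l\ge1}e^{1-l/2}<5$, some $l$ has $|U_l|\ge se^{l/2}/5$.

Choose $U=U_l$ and $\pi=\epsilon e^{-l/2}$. Then $\mu\ge\epsilon s/5\ge\epsilon\Phi(z)/5$ and $\eta(\pi)\ge\pi l/2$. Lemma 1 gives

$$
zF(\pi\mathbf 1_U)\le s+\mu l\le6\mu l/\epsilon\le12|U|\eta(\pi)/\epsilon.
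$$

By the choice of $z$, (C.1) yields the required entropy bound.

*Rows.* Take $U=[N]$ and $\pi=\epsilon e^{-T}$, so that $\mu\ge\epsilon Ne^{-z}$ and $\eta(\pi)\ge\pi T$. Changing a row label changes its autoregressive coefficient by at most $1/4$. Given $S$, the Kullback–Leibler divergence of the law of $\mathbf Y$ from the base law is thus at most $T|S|/8$. Hence $I(S;\mathbf Y)\le TN\pi/8$ and $\mathrm{Ent}(S\mid\mathbf Y)\ge7N\eta(\pi)/8$.

Of these two perturbations, take the one with the larger $\mu$. ∎

**Lemma 7.** *Consider the perturbation of Lemma 6. Let $\widehat S\subseteq U$ be a function of $\mathbf Y$, and let $\mathcal G$ be any event on which $|\widehat S\triangle S|\le\mu/300$. Then $P(\mathcal G^c)>300^{-2}\min(1,\mu)$.*

*Proof.* Suppose that $\alpha=P(\mathcal G^c)\le300^{-2}\min(1,\mu)$. Let $S'=\widehat S\triangle S$ on $\mathcal G$ and $S'=S$ otherwise. Since $E|S|^2\le\mu+\mu^2$,

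$$
E|S'|\le\mu/300+\{\alpha(\mu+\mu^2)\}^{1/2}\le\mu/100.
$$

The set $S$ is determined by $\mathbf Y$, the indicator of $\mathcal G$, and $S'$. Subadditivity of entropy and concavity of $\eta$ give

$$
\mathrm{Ent}(S\mid\mathbf Y)\le\eta(\alpha)+|U|\eta(\pi/100)\le2|U|\eta(\pi/100),
$$

where we used $\eta(\alpha)\le|U|\eta(\alpha/|U|)$. For $\pi\le1/e$, the bounds $x\log(1/x)\le\eta(x)\le x\log(e/x)$ give $\eta(\pi/100)\le0.07\,\eta(\pi)$. This contradicts Lemma 6. ∎

### C.2 The Lower Bound in Theorem 1

Take any base pair and $\epsilon=1/e$. Let $\widehat S$ be the set of nodes in $U$ whose estimated label differs from the base label. Then $\mathrm{Err}_0\ge|\widehat S\triangle S|$. By Lemma 7, $P(\mathrm{Err}_0>\mu/300)\ge c\min(1,\mu)$. Since $\mathrm{Err}_0$ is an integer,

$$
E(\mathrm{Err}_0)\ge c\min(1,\mu)\max(1,\mu/300)\ge c'\mu.
$$

The maximum risk is at least this average risk, and Lemma 6 finishes the proof. ∎

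### C.3 Proof of Theorem 3

Let $n=N$ for a row perturbation and $n=m$ for a column perturbation.

**Lemma 8.** *Suppose that the base pair is $2\kappa$-balanced. With probability at least $1-C\pi$, we have $|S|\le\kappa n/4$ and the perturbed pair is $\kappa$-balanced.*

*Proof.* Markov's inequality controls $|S|$, and hence the group sizes. The left side of (3.1) does not decrease when groups are enlarged. It is therefore enough to consider deleting $S$ from the base groups. Fix $g,g',h$.

For columns, we use the polymatroid intersection theorem (Edmonds, 1970). Let $f_1,f_2$ be nondecreasing submodular functions on the subsets of a finite set $\mathcal C$, both zero at $\emptyset$, and write $x(A)=\sum_{j\in A}x_j$. The theorem states that

$$
\min_{A\subseteq\mathcal C}\{f_1(A)+f_2(\mathcal C\setminus A)\}=\max\big\{x(\mathcal C):x\ge0,\ x(A)\le\min(f_1(A),f_2(A))\text{ for all }A\big\}.
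$$

Apply it to the two functions in (3.1), and let $x$ be a maximizer. Then $x(\mathcal C_h)\ge2\kappa\,\mathrm{ld}(\mathbf V)$. After the deletion, the left side of (3.1) is at least $x(\mathcal C_h\setminus S)$. By Markov's inequality, this is at least $x(\mathcal C_h)/2$ with probability at least $1-2\pi$.

For rows, let $\mathbf Q=\mathbf I+\mathbf V_{\mathcal R_g,\cdot}^\top\mathbf V_{\mathcal R_g,\cdot}$, and define $\mathbf Q'$ in the same way from $\mathcal R_g\setminus S$. Since $\mathbf Q'\preceq\mathbf Q$ and Schur complements preserve this order,

$$
\det\mathbf Q_{A,A}/\det\mathbf Q'_{A,A}\le\det\mathbf Q/\det\mathbf Q'\quad\text{for every }A.
$$

So the deletion lowers every $\mathrm{ld}(\mathbf V_{\mathcal R_g,A})$ by at most $\log(\det\mathbf Q/\det\mathbf Q')$. By (F2), this quantity has expectation at most $\pi\,\mathrm{ld}(\mathbf V)$. It exceeds $\kappa\,\mathrm{ld}(\mathbf V)/2$ with probability at most $2\pi/\kappa$. A union bound over the groups completes the proof. ∎

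Take the base pair of Assumption 5 and the perturbation of Lemma 6. Let $\mathcal B$ be the event that the perturbed pair is $\kappa$-balanced and $|S|\le\kappa n/2$. Lemma 8 gives $P(\mathcal B^c)\le C\pi$. Applied to the base pair with entry $j$ already changed, it also gives $P(\mathcal B^c\mid j\in S)\le C\pi$, because $\kappa n\ge4$. Since $\mathcal B^c$ implies $S\ne\emptyset$,

$$
P(\mathcal B^c)\le C\pi\min(1,\mu).
$$

Choose the constant $\epsilon$ so that this is at most $\frac12\,300^{-2}\min(1,\mu)$.

Relabel the estimate of the perturbed membership vector so that it is closest to the base vector in Hamming distance. Define $\widehat S$ as in Section C.2. We claim that

$$
\mathrm{Err}\ge\kappa|\widehat S\triangle S|\quad\text{on }\mathcal B.\tag{C.2}
$$

This is clear if $\mathrm{Err}>\kappa n$. Otherwise, the relabeling that attains $\mathrm{Err}$ is within $3\kappa n/2$ of the base vector, and so is the chosen relabeling. A nontrivial label permutation moves at least $4\kappa n$ entries of the base vector. The two relabelings therefore coincide, and (C.2) follows.

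Apply Lemma 7 to $\mathcal G=\mathcal B\cap\{|\widehat S\triangle S|\le\mu/300\}$. With (C.2), it gives

$$
P(\mathcal B,\ \mathrm{Err}>\kappa\mu/300)\ge\tfrac12\,300^{-2}\min(1,\mu).
$$

Every realization of $S$ in $\mathcal B$ gives a model in $\mathcal P$, and $\mu\ge c\Psi(CT)$. This proves the first assertion. The second follows as in Section C.2, since $\mathrm{Err}$ is an integer. ∎

## D Proof of Theorem 4

(a) Take $c$ and $C\ge1$ from Theorem 2. If $cT\ge2(C+a)T^*$, then Proposition 1(c) gives $\Psi(cT)\le N^{-C-a}$. Hence $P(\mathrm{Err}>0)\le N^{-a}$. When $\mathrm{Err}=0$, the relabeled $\widehat{\boldsymbol\psi}$ minimizes $\mathcal L(\cdot,\mathbb G^0,\mathbb H^0)$ over $\Omega$.

(b) Suppose that some estimator has failure probability at most $N^{-a}$ throughout $\mathcal P$. For large $N$, Theorem 3 gives $\Psi(CT)\le N^{-a/2}$. With $b=\max(1,2/a)$, Proposition 1(c) gives $\Psi(2bCT)\le1/N$. Hence $T^*\le2bCT$, which is impossible when $T\le T^*/C_a$ and $C_a>2bC$. ∎

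## E Calculations for the Examples

**Regular networks.** Here $q_j=1/d$ and $r_j=1$, so Proposition 1(a) gives the stated bounds.

For Assumption 5, note that $\|\mathbf V\|_{\rm op}\le1$. The $\mathrm{ld}$ of any submatrix is therefore at least half its squared Frobenius norm. Let $d_{gj}$ be the number of followers of $j$ in $\mathcal R_g$, and put $Z=\sum_{j\in\mathcal C_h}\min(d_{gj},d_{g'j})$. The left side of (3.1) is at least $\delta^2Z/(2d^2)$, while $\mathrm{ld}(\mathbf V)\le\delta^2N/d$.

Draw all labels independently and uniformly. Splitting each node's followers into pairs shows that $EZ\ge N\lfloor d/2\rfloor/(G^2H)$. Changing one label changes $Z$ by at most $d$. By the bounded differences inequality, with probability tending to one, all these sums are at least $cNd$ and all groups have size at least $cN$, even after one change. This verifies Assumption 5 for a constant $\kappa$ and large $N$.

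**Networks I and II.** By (F3), replacing the fixed $\delta$ by one changes $F$ by at most a constant factor. We therefore compute with $\mathbf V=\mathbf W$.

In Network I, two distinct points lie on exactly one line. The Gram matrix of the sender columns is thus $\mathbf I+\mathbf 1\mathbf 1^\top/d$. Hence $F(\mathbf u)\ge\sum_j\log(1+u_j)\ge\|\mathbf u\|_1/2$ on $[0,1]^{\mathcal S}$, and $\Phi(z)\le d^2e^{-z/2}$. Together with $\Psi(z)\ge Ne^{-z}$, this gives $T^*\asymp\log N$.

In Network II, the columns of one vertical line are equal, and columns of different vertical lines are orthogonal. Therefore

$$
\Phi(z)=d\max_{0\le s\le d}\big[s\log(ed/s)-z\log\{1+(1+1/d)s\}\big].
$$

Taking $s=d$ gives $\Phi(z)\ge d^2/2$ for $z\le d/\{2\log(d+2)\}$. When $T\le cd/\log d$, the column perturbation in Lemma 6 then has $\mu\ge cd^2$. The arguments of Section C count errors only in the perturbed vector, so they give the claim about a fixed fraction of the senders.

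In the other direction, treating $s\le\sqrt d$ and $s>\sqrt d$ separately shows that $s\log(ed/s)/\log(1+s)\le Cd/\log d$ on $[1,d]$. For $z\ge Cd/\log d$, the bracket is thus nonpositive on $[1,d]$. On $[0,1]$ it is at most $de^{-z/2}$. Hence $T^*\asymp d/\log d\asymp N^{1/3}/\log N$.

For Assumption 5, divide the followers of each line as evenly as possible among the row groups. Divide the points of each vertical line as evenly as possible among the column groups, and give the senders arbitrary row labels. For large $d$, even after one change, $\mathbf V_{\mathcal R_g,\cdot}^\top\mathbf V_{\mathcal R_g,\cdot}\succeq\mathbf V^\top\mathbf V/(2G)$, and each column group holds at least $d/(2H)$ points of each vertical line. By (F1) and (F3), the left side of (3.1) is at least $F(\mathcal C_h)/(2G)$. In Network I, $F(\mathcal C_h)\ge d^2/(4H)$ and $F(\mathcal S)\le2d^2$. In Network II, concavity gives $F(\mathcal C_h)\ge F(\mathcal S)/(2H)$. Thus Assumption 5 holds with a constant $\kappa$ in both networks. ∎
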